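# Bounded-Width Case Splitting for Arbitrary Systems of Word Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The case-split rule, or Nielsen transformation, decides quadratic word equations because it never enlarges them. Other equations can grow without bound. We show that the growth can be controlled if every occurrence of a variable first receives its own copy and the equation to be split may be chosen freely. For a system of size $n$ and a model with exponent of periodicity $e$, some order of splits solves the system and keeps every side at $O(n(e+1))$ symbols. Hence size $2^{O(n)}$ suffices for every satisfiable system, and we prove an exponential lower bound that holds for all orders. If fresh variables may also name terms of length at most two, then size $O(n^3)$ suffices, with at most four occurrences of each variable. Consequently, the symbolic algorithm of Chen, Havlena, Lengál and Turrini becomes a decision procedure for arbitrary word equations with regular constraints, once it branches over the equation to split and discards oversized systems.

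## 1 Introduction

Most string solvers attack a word equation $xu=yv$ by a *case split* on its first symbols: one of $x,y$ is empty, or one is a prefix of the other. If $y$ is a prefix of $x$, then $yx$ is substituted for $x$ and the leading $y$ is cancelled. This is the *Nielsen transformation*. When every variable occurs at most twice, no step enlarges the system, so exhaustive search terminates. With a third occurrence, this argument fails.

Chen et al. (2023) perform the search symbolically. Automata represent sets of systems, and transducers apply the rule to the first unfinished equation. Each of their transducers handles a bounded number of occurrences of a variable, so they offer two procedures for general systems. One keeps the system *cubic* (at most three occurrences per variable) by appending *copy equations* $x=x'$, and it may need a fresh variable in every step. The other keeps the variables fixed and doubles the bound on occurrences in every step. Neither is guaranteed to terminate.

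This suggests a question. *Must one of these two resources grow, or can case splits solve every satisfiable system while both stay small?* We call the size of the largest system in a derivation its *width*. The only general bound on width that we know comes from the doubly exponential bound on the length of a shortest solution (Plandowski, 1999), which already settles decidability without any case split.

The order of splits matters. Consider the cubic system

$$z_1=c_1\ \wedge\ z_2=z_1c_2z_1\ \wedge\ \dots\ \wedge\ z_k=z_{k-1}c_kz_{k-1}$$

with distinct constants $c_j$. Solving the equations in the listed order puts $2^k-1$ constants into the last one. Here the reverse order happens to work. In general, we interleave the equations and use the copy equations as buffers. A substitution of $yx$ for $x$ turns $x=x'$ into $yx=x'$, and the symbol $y$ waits there until we choose to pass it on to $x'$.

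We answer the question in three steps. The input has size $n$, and we first give every occurrence of a variable its own copy.

1. **The unmodified rule suffices** (Section 3). Given a model, we always split the equation that will be longest, in that model, after the split. If the model has exponent of periodicity $e$, then no side ever exceeds $4(2n+1)(e+1)$ symbols, however long the model is (Theorem 6). In the example above, $e=1$. Combined with the classical bound on $e$, this gives width $2^{O(n)}$ and a short proof of Makanin's theorem.
2. **Exponential width is necessary** if no variables are introduced during the derivation. This holds for every order of splits and every initial placement of copies (Theorem 7).
3. **Naming gives polynomial width** (Section 4). Extend the copying rule of Chen et al. so that a fresh variable may name a term of length at most two. Then width $O(n^3)$ suffices, and no variable needs more than four occurrences (Theorem 12).

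Section 5 turns these bounds into terminating versions of the symbolic algorithm, including regular constraints and Boolean combinations. Our order of splits depends on the unknown model, so these algorithms branch over the equation to split. We do not improve the known PSPACE bound for satisfiability. What is new is that the case-split rule, with naming, attains it.

## 2 Preliminaries

### 2.1 String constraints

A *symbol* is a constant from a finite alphabet $\Sigma$ or a variable. A *term* is a word of symbols. An *equation* $u=v$ is an unordered pair of terms, its *sides*. A *system* $\Phi$ is a finite multiset of equations, and its *size* $|\Phi|$ is the total number of symbols in it. We discard $\varepsilon=\varepsilon$ whenever it arises and write $\top$ for the empty system.

An *assignment* $\sigma$ maps variables to $\Sigma^*$ and extends to terms. It is a *model* of $\Phi$ if $\sigma(u)=\sigma(v)$ for all equations $u=v$ of $\Phi$. The *exponent of periodicity* of a model is the largest $k$ such that the value of some side has a factor $t^k$ with $t\ne\varepsilon$. It is $0$ if all values are empty.

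### 2.2 Nielsen transformation

The following rules may be applied to any equation of a system. Here $x$ is a variable and $\alpha$ is a symbol.

- **(trim)** Replace $\alpha u=\alpha v$ by $u=v$.
- **($x\hookrightarrow\varepsilon$)** If a side starts with $x$, erase $x$ from the whole system.
- **($x\hookrightarrow\alpha x$)** If the equation is $xu=\alpha v$ with $\alpha\ne x$, substitute $\alpha x$ for $x$ in the whole system. Then remove the leading $\alpha$ from both sides of this equation.

The last two rules are the *case splits*. From Section 4 on, we also use a fourth rule.

- **(name)** Let $t$ be a term of length one or two, and let $v$ be a variable that is not in the system. Replace one occurrence, or two disjoint occurrences, of $t$ by $v$, and add the equation $v=t$.

The copying rule of Chen et al. is the case of two occurrences of a single variable.

A *derivation* is a sequence of systems related by these rules. It is *plain* if it does not use (name), and *successful* if it ends in $\top$. Its *width* is the largest size of a system in it. Let $h$ be the substitution made by a step (the identity for trim and name). If $\tau$ is a model after the step, then $\tau\circ h$ is a model before it. Thus a successful derivation yields a model.

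A derivation *follows* a model if the model can be carried along as follows. The step $x\hookrightarrow\varepsilon$ requires the value of $x$ to be empty. The step $x\hookrightarrow\alpha x$ requires the value of $\alpha$ to be a prefix of the value of $x$, and deletes that prefix. Naming gives $v$ the value of $t$.

If the system contains $v=\alpha_1\cdots\alpha_k$ and no $\alpha_j$ is $v$, we can *eliminate* $v$ by the steps $v\hookrightarrow\alpha_1v,\dots,v\hookrightarrow\alpha_kv,\ v\hookrightarrow\varepsilon$. They remove this equation and replace all other occurrences of $v$ by $\alpha_1\cdots\alpha_k$. Elimination, trimming and naming follow every model.

### 2.3 Copies of variables

A *copy form* of $\Phi$ is built as follows. For each variable $x$, choose a finite tree whose vertices are variables, the *copies* of $x$. Different trees are disjoint. Replace each occurrence of $x$ by some copy, and add the equation $y=z$ for each edge $yz$ of the tree. Models of $\Phi$ correspond to models of a copy form, and we identify them.

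The *linearization* $\Phi^{\mathrm{lin}}$ is a particular copy form. If $x$ occurs $k$ times, put $x_0=x$, replace the $j$-th occurrence by $x_j$, and add the equations $x_{j-1}=x_j$ for $1\le j\le k$. If $|\Phi|=n$, then $\Phi^{\mathrm{lin}}$ is cubic, has size at most $3n$, and has at most $2n$ equations and $2n$ variables.

### 2.4 Periodicity and grammars

We rely on two published results. A *regular constraint* has the form $x\in\mathcal L(\mathcal A)$, where $x$ occurs in the system and $\mathcal A$ is a finite automaton without $\varepsilon$-transitions.

**Proposition 1** (Kościelski and Pacholski, 1996; Diekert et al., 2005, Section 5 and Proposition 7 of the arXiv version). *Consider a system of size $n$ with regular constraints whose automata have $r\ge0$ states in total. If it is satisfiable, then it has a model with exponent of periodicity at most $2^{O(n+r\log(r+1))}$.*

A *straight-line program* is an acyclic grammar with one rule $v\to\alpha\beta$ for each nonterminal $v$. It generates a single word.

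**Proposition 2** (Raskhodnikova et al., 2013, with Rytter, 2003; see Kociumaka et al., 2023). *Suppose that a word $T$ with $|T|\ge2$ has at most $\delta k$ distinct factors of length $k$, for every $k\geq1$. Then $T$ has a straight-line program with $O(\delta\log^2|T|)$ rules.*

## 3 Scheduling the Case-Split Rule

In Sections 3.1–3.3, we fix a system $\Phi$ of size $n\ge2$ and a model $\sigma$ with exponent of periodicity $e$.

### 3.1 Derivations as marks in a word

We first erase from $\Phi^{\mathrm{lin}}$ all variables with empty value. This is allowed because each variable is a side of a copy equation. Call the resulting system $\Psi_0$.

Concatenate the sides of the renamed equations of $\Phi$ and the variables $x_0$, leaving out erased variables. The resulting term $H_0$ has at most $2n$ symbols. Every variable of $\Psi_0$ occurs in it exactly once, and every side of $\Psi_0$ is a factor of it.

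Let $w=\sigma(H_0)$. The *points* are $0,\dots,|w|$, and $w[p,q]$ is the factor between the points $p$ and $q$. The sides of equation $i$ of $\Psi_0$ occupy intervals $[a_i,a_i+\lambda_i]$ and $[b_i,b_i+\lambda_i]$, so

$$w[a_i,a_i+\lambda_i]=w[b_i,b_i+\lambda_i].\tag{1}$$

For $1\le j\le\lambda_i$, the *link* $(i,j)$ is an edge between the points $a_i+j$ and $b_i+j$. Its *depth* is $\lambda_i-j$. We view a set of links as a graph on all points.

During the derivation, we maintain a term $H$, a model $\tau$ with $\tau(H)=w$, and numbers $s_i$. Initially $H=H_0$, $\tau=\sigma$ and $s_i=0$. The symbols of $H$ divide $w$ into *pieces*, each labelled by its symbol. The ends of pieces are *marks*. There are at most $2n+1$ *initial* marks. For marks $p\le q$, let $H[p,q]$ be the factor of $H$ between them.

A *round* on a remaining equation $i$ is defined as follows. Let $\alpha,\beta$ be the first symbols of its sides, with $d=|\tau(\alpha)|\le|\tau(\beta)|$. Then $\tau(\alpha)$ is a prefix of $\tau(\beta)$.

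- If $\alpha=\beta$, apply (trim).
- Otherwise, we may assume that $\beta$ is a variable. Apply $\beta\hookrightarrow\alpha\beta$ and update $\tau$. If the value of $\beta$ is now empty, apply $\beta\hookrightarrow\varepsilon$ as well.

The substitutions are also applied to $H$, and $s_i$ increases by $d$. We say that the round *uses* the link $(i,s_i)$, for the new value of $s_i$.

A link $(i,j)$ is *consumed* if $j\le s_i$. Two pieces are *twins* if they are $[a_i+j,a_i+j']$ and $[b_i+j,b_i+j']$ for some $i$ and $0\le j<j'\le s_i$.

**Lemma 3.** *Between rounds, all pieces are nonempty, all earlier marks are still marks, and the following statements hold.*

1. *The points $a_i+s_i$ and $b_i+s_i$ are marks, and $H[a_i,a_i+s_i]=H[b_i,b_i+s_i]$. The current system consists of the equations $H[a_i+s_i,a_i+\lambda_i]=H[b_i+s_i,b_i+\lambda_i]$ with $s_i<\lambda_i$.*
2. *Any two pieces labelled by the same variable are connected by a chain of twins.*
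3. *Every mark is connected to an initial mark by consumed links.*

*Proof.* The statements hold initially, since no variable occurs twice in $H_0$. Trimming changes no piece and preserves them.

Now consider a round with $\alpha\neq\beta$. It cuts each $\beta$-piece at distance $d$ from its left end and labels the left part by $\alpha$. If the right parts are empty, they disappear. Substitution preserves equality of terms, and both sides of equation $i$ now start with $\alpha$ before it is cancelled. This proves (1).

Twins have equal labels, by (1). Twin $\beta$-pieces give twin left parts and twin right parts. Also, the two leading $\alpha$-pieces of equation $i$ become twins, which connects the new $\alpha$-pieces to an old one. This proves (2).

If new marks arise, there is one in each old $\beta$-piece. The used link joins the new mark in the leading $\beta$-piece to the right end of the leading $\alpha$-piece, which is an old mark. New marks in twin $\beta$-pieces are joined by a consumed link. So (3) follows from (2) for the previous state. ∎

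### 3.2 The schedule

A link is *pending* if it is not consumed and at least one of its ends is a mark. A round on equation $i$ uses the deepest pending link of that equation.

Order all links by decreasing depth, breaking ties by the index of the equation. Our *schedule* always performs the round that uses the first pending link in this order. In other words, it selects an equation whose value after the round is longest. Every round increases $\sum_i s_i$, so the derivation is successful. By construction, it is plain and follows $\sigma$.

### 3.3 Bounding the width

We need two facts about the graph of links. The first says that its components are sparse.

**Lemma 4.** *Let $G$ be a set of links of depth at least $\ell$, and let $K$ be a connected component of $G$. Let $J$ be an interval of length at most $\ell$ inside some $[a_i,a_i+\lambda_i]$ or $[b_i,b_i+\lambda_i]$. Then $|K\cap J|\le e+1$.*

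*Proof.* Let $p_0<\dots<p_k$ lie in $K\cap J$, with $k\ge1$. By (1), the two ends of a link in $G$ are followed in $w$ by the same word of length $\ell$. Hence all points of $K$ are followed by one word $u$ of length $\ell$.

Let $d$ be the least gap $p_{j+1}-p_j$. Two occurrences of $u$ start at distance $d\le\ell$, so $u$ has period $d$. The word $w[p_0,p_k]$ is a prefix of $u$ of length at least $kd$. It therefore starts with a $k$-th power. It is also a factor of the value of a side of $\Phi$, so $k\le e$. ∎

The second fact says that one further component cuts each piece at most once.

**Lemma 5.** *Let $G$ be an initial segment of the order on links. Let $M$ be a union of components of $G$ that contains all initial marks, and let $K$ be a component outside $M$. Then at most one point of $K$ lies between two consecutive points of $M$.*

*Proof.* For $p\notin M$, let $o(p)$ be the distance from $p$ to the nearest point of $M$ on its left. Consider a link $(i,j)\in G$ with ends in $K$. For $1\le j'\le j$, the link $(i,j')$ also belongs to $G$, so $a_i+j'\in M$ if and only if $b_i+j'\in M$. Moreover, $a_i,b_i\in M$. Hence $o(a_i+j)=o(b_i+j)$. Thus $o$ is constant on $K$, and the claim follows. ∎

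**Theorem 6.** *Let $\Phi$ have size $n\ge2$, and let $\sigma$ be a model with exponent of periodicity $e$. Then $\Phi^{\mathrm{lin}}$ has a successful plain derivation that follows $\sigma$ and in which every side has at most $4(2n+1)(e+1)$ symbols. Its width is $O(n^2(e+1))$.*

*Proof.* The initial erasures respect the bound. Call a round a *record* if its link comes after the links used by all earlier rounds. The first round is a record.

Consider the moment just before a record. Let $f$ be its link, $\ell$ the depth of $f$, $G$ the set of links preceding $f$, and $M$ the set of current marks.

Every consumed link equals or precedes a used link, and so belongs to $G$. By Lemma 3(3), every mark therefore lies in the $G$-component of an initial mark. Conversely, no link of $G$ is pending, so each has both ends marked or neither. For consumed links this follows from Lemma 3(1). Hence $M$ is a union of at most $2n+1$ components of $G$.

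The right end of each symbol in a current side is an end of a pending link. Such a link does not precede $f$, so its depth is at most $\ell$. These right ends therefore lie within distance $\ell$ of the right end of the side. By Lemma 4, every side has at most $(2n+1)(e+1)$ symbols at this moment.

From now until the next record starts, all consumed links lie in $G\cup\{f\}$. One end of $f$ is in $M$. Let $K$ be the $G$-component of the other end. By Lemma 3(3), all marks stay in $M\cup K$. By Lemma 5, each piece present before the record is cut at most once. Otherwise, sides only lose prefixes.

Thus every side has at most $2(2n+1)(e+1)$ symbols between rounds. Within a round, this number at most doubles. Finally, there are at most $4n$ sides. ∎

By Proposition 1, the linearization of every satisfiable system has a successful plain derivation of width $2^{O(n)}$. Searching the finitely many systems of that size over its variables decides satisfiability.

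Theorem 6 remains true if all equations are trimmed after every step, as in Chen et al. Each of our case splits is made in an equation whose sides do not start with the same symbol. It therefore remains applicable, and trimming only shortens the other equations.

### 3.4 A lower bound for all schedules

For $k\ge1$, let $c$ be a constant, write $z$ for $y_{2k}$, and put

$$\Phi_k:\quad y_0=c\ \wedge\bigwedge_{0\le j<2k}y_{j+1}=y_jy_j\ \wedge\ cz=zc\ \wedge\ y_kz=zy_k .$$

This system has size $6k+10$. Its unique model gives $y_j$ the value $c^{2^j}$.

**Theorem 7.** *Every successful plain derivation from any copy form of $\Phi_k$ has width at least $2^k/9$.*

*Proof.* Put $m=2^k$, and consider such a derivation of width $B$. Pull an arbitrary assignment back from $\top$ through the substitutions. This gives a model $\tau_t$ at each time $t$. Let $g_t$ be the composition of the substitutions made before time $t$. For a term $u$, define

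$$C_t(u)=\{\,|\tau_t(u')| : u'\text{ is a prefix of }g_t(u)\,\}.$$

For each initial equation $u=v$, the terms $g_t(u)$ and $g_t(v)$ consist of a common prefix followed by the sides of the current equation. So $C_t(u)$ and $C_t(v)$ differ in at most as many elements as the current equation has symbols. Summing along a path of copy equations, the sets $C_t$ of any two copies of $z$ differ in at most $B$ elements.

Fix one copy $z^*$ and put $C=C_t(z^*)\cap[0,m^2)$. Then $|C|$ counts the symbols of $g_t(z^*)$ that have nonempty value. It is $1$ initially and at most doubles in a step. At the end, $g_t$ makes the two sides of every initial equation identical, so $g_t(z^*)=c^{m^2}$ and $|C|=m^2$. We can therefore choose $t$ with $m^2/3\le|C|\le2m^2/3$.

Each of the last two equations has the form $\alpha z'=z''\beta$, where $z',z''$ are copies of $z$. The value of $\alpha$ has length $d=1$ in one and $d=m$ in the other. For $0\le p<m^2-d$, we have

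$$p\in C_t(z')\iff p+d\in C_t(\alpha z'),\qquad p+d\in C_t(z''\beta)\iff p+d\in C_t(z'').$$

Hence, for each $d\in\{1,m\}$, there are at most $3B$ such $p$ for which exactly one of $p$ and $p+d$ lies in $C$.

Write the indicator of $C$ row by row as an $m\times m$ matrix. If it has both an all-zero row and an all-one row, then all $m$ columns are nonconstant. Taking $d=m$ gives $3B\ge m$. Otherwise, one of the two values occurs only in nonconstant rows. It fills at least $m^2/3$ entries, so there are at least $m/3$ nonconstant rows. Taking $d=1$ gives $3B\ge m/3$. ∎

The worst-case width needed by plain derivations from $\Phi^{\mathrm{lin}}$ is therefore $2^{\Theta(n)}$.

## 4 Reducing the Width by Naming

The large systems in Theorem 6 are highly repetitive. We show that they have small grammars, and that our four rules can maintain these grammars.

### 4.1 Packing a system

**Lemma 8.** *Between rounds, $H$ has at most $(6n+1)k$ distinct factors of length $k$, for every $k\ge1$.*

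*Proof.* The case $k=1$ holds because all symbols of $H$ occur in $H_0$. Let $D$ consist of the initial marks and all points $a_i+s_i$ and $b_i+s_i$. Then $|D|\le6n+1$. It suffices to show that each factor of length $k\ge2$ has an occurrence with a point of $D$ strictly inside it.

Choose an occurrence and a mark $p$ strictly inside it so that the distance from $p$ to an initial mark, along consumed links, is least. This distance is finite by Lemma 3(3). Suppose that no point of $D$ lies strictly inside the occurrence. Then $p$ is not initial. A shortest path from $p$ starts with a consumed link $(i,j)$, say with $p=a_i+j$.

Since $a_i$ and $a_i+s_i$ belong to $D$, the occurrence lies within $[a_i,a_i+s_i]$. By Lemma 3(1), translating it by $b_i-a_i$ gives another occurrence. Its interior mark $b_i+j$ is closer to an initial mark, a contradiction. ∎

A *packing* of a system $\Psi$ is a system

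$$\Psi'\wedge v_1=t_1\wedge\dots\wedge v_g=t_g$$

with the following properties. The *defined* variables $v_j$ are distinct and do not occur in $\Psi$. Each $t_j$ is nonempty and contains none of $v_j,\dots,v_g$. Expanding the definitions $v_j=t_j$ turns $\Psi'$ into $\Psi$. The packing is *tight* if every $t_j$ has length two and every definition is used in this expansion.

**Lemma 9.** *Every system that occurs between rounds in Theorem 6 has a tight packing of size $O(n\log^2(n+e))$.*

*Proof.* The claim is trivial for $\top$. Otherwise, let $T$ be the concatenation of all sides, each followed by its own new separator. The sides are factors of $H$, and there are at most $4n$ separators. By Lemma 8, $T$ has at most $(10n+1)k$ factors of length $k$. By Theorem 6, $|T|=O(n^2(e+1))$. So Proposition 2 gives a straight-line program with $O(n\log^2(n+e))$ rules.

Starting from the start symbol, expand every nonterminal whose word contains a separator. Each such nonterminal occurs only once in the parse tree. The result is therefore at most one symbol longer than the number of rules. Cut it at the separators, and keep the rules still needed as definitions. ∎

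### 4.2 Changing the packing

**Lemma 10.** *Let $P$ and $Q$ be packings of the same system, with disjoint sets of defined variables, and let $Q$ be tight. There is a derivation from $P$ to $Q$ of width $O(|P|+|Q|)$. It consists of namings and of eliminations of variables that are defined in $P$ or introduced on the way.*

*Proof.* We use two derived operations. Each passes through systems that are larger by at most a constant factor.

To *unfold* one occurrence of $v$, where $v=t$ is a definition, name this occurrence and the left side of the definition by $v'$. This gives the equations $v'=t$ and $v'=v$. Eliminating $v'$ by the first of them restores the definition and replaces the chosen occurrence by $t$.

To *fold* one occurrence of $t$, where $v=t$ is a definition of $Q$, there are two cases. If the definition is not yet present, name the occurrence by $v$. Otherwise, name the occurrence and the right side of the definition by $v'$. Then eliminate $v'$ by the equation $v=v'$.

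We convert the sides outside the definitions one at a time. The current side is written as $uu'$, where initially $u=\varepsilon$. Repeat the following until $u'$ is empty.

1. Unfold the first symbol of $u'$ until it is not a defined variable.
2. Move this symbol to the end of $u$. This does not change the system.
3. While the last two symbols of $u$ are the children of a node in the parse forest that $Q$ gives for this side, fold them.

At the end, $u$ is the corresponding side of $Q$. At all times, $u'$ consists of a suffix of the original side and at most one suffix of each definition of $P$. Similarly, $u$ consists of a prefix of the target side, at most one symbol for each definition of $Q$, and at most one further symbol. Hence $|uu'|\le|P|+|Q|+1$.

When all sides are converted, every definition of $Q$ is present, since $Q$ is tight. The definitions of $P$ are no longer used, and we eliminate them from last to first. ∎

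### 4.3 Bounding the number of occurrences

**Lemma 11.** *Suppose that a cubic system has a successful derivation of width $B$ that follows $\sigma$. Then it has such a derivation of width $O(B)$ in which no variable occurs more than four times. Moreover, case splits substitute only for variables with at most three occurrences.*

*Proof.* We simulate the derivation on cubic copy forms of its systems. The initial system is a copy form of itself.

Eliminating $y$ by a copy equation $y=z$ *contracts* an edge of a tree. The merged vertex has two occurrences fewer than $y$ and $z$ had together. Naming two occurrences of a copy *splits* a vertex. In particular, it turns a vertex with four occurrences into two vertices with three each.

Before simulating a step, we contract edges as long as some edge has an end with at most two occurrences. The form stays cubic. Afterwards, each tree is a single vertex, or all its vertices have exactly three occurrences. A variable with $k$ occurrences then has $\max(1,k-2)$ copies, so the size is at most $3B$.

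In such a form, we can bring any two occurrences of a variable to a common copy. Take the first edge on the path between their copies and contract it. Then split the merged vertex by naming the first occurrence together with the occurrence that leads towards the second. This shortens the path and again leaves three occurrences at every vertex. A second, disjoint pair can be treated afterwards, because the vertex holding the first pair is a leaf outside the second path.

The rules are simulated as follows.

*Trim and name.* Bring the occurrences that must be equal to common copies, and apply the rule. At most two pairs are involved, and they are disjoint. No variable gains occurrences, except for the fresh one, which has at most three.

*The step $x\hookrightarrow\varepsilon$.* Erase the copy that starts the side. Its copy equations become $\varepsilon=z$, so we can erase the remaining copies outwards through the tree.

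*The step $x\hookrightarrow\alpha x$.* Let $y$ and $\alpha'$ be the leading copies of $x$ and $\alpha$, where a constant is its own copy. Apply $y\hookrightarrow\alpha'y$. Then $\alpha'$ loses one occurrence and gains at most two. If it is a variable that now has four occurrences, split it.

Each copy equation $y=z$ has become $\alpha''y=z$, where $\alpha''$ is a copy of $\alpha$. Applying $z\hookrightarrow\alpha''z$ restores it. Continue outwards through the tree, splitting a copy of $\alpha$ whenever it reaches four occurrences. Each copy of $x$ is substituted once, and adds $O(1)$ to the size.

In each case we obtain a cubic copy form of the next system. Before and after each simulated step, all copies carry the value of their variable, and the steps in between respect these values. So the new derivation follows $\sigma$. ∎

**Theorem 12.** *Let $\Phi$ have size $n\ge2$, and let $\sigma$ be a model with exponent of periodicity $e$. Then $\Phi^{\mathrm{lin}}$ has a successful derivation, with naming, that follows $\sigma$ and has width $O(n\log^2(n+e))$. No variable in it occurs more than four times, and case splits substitute only for variables with at most three occurrences. In particular, width $O(n^3)$ suffices for every satisfiable $\Phi$.*

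*Proof.* Let $S=O(n\log^2(n+e))$ be at least $3n$ and at least the bound of Lemma 9. We simulate the derivation of Theorem 6 on packings of size at most $S$. Defined variables are always chosen outside $\Phi^{\mathrm{lin}}$.

After the initial erasures, we have $\Psi_0$, which is a packing of itself. To perform a round, unfold the first symbols of the selected equation until neither is a defined variable. Each definition is unfolded at most once per side, so the size stays $O(S)$. Now apply the one or two rules of the round.

The net substitution of a round erases nothing and commutes with expanding the definitions. We therefore obtain a packing of the next system, of size $O(S)$. Lemma 10 converts it to a tight packing of size at most $S$. The only tight packing of $\top$ is $\top$, so the derivation is successful.

The auxiliary steps do not change the values of the original variables, so the derivation follows $\sigma$. Lemma 11 now bounds the occurrences. The last claim follows from Proposition 1. ∎

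## 5 Terminating Algorithms and Extensions

We treat regular constraints by the triples of Chen et al. A *configuration* is a system together with a set of triples $\langle x,p,q\rangle$. Such a triple requires the value of $x$ to label a path from state $p$ to state $q$.

The initial configurations consist of $\Phi^{\mathrm{lin}}$ and one triple for each constraint, with a choice of an initial and a final state. A case split on $x$ updates each triple $\langle x,p,q\rangle$ as follows.

- For $x\hookrightarrow yx$, choose a state $p'$ and replace the triple by $\langle y,p,p'\rangle$ and $\langle x,p',q\rangle$.
- For $x\hookrightarrow cx$ with $c\in\Sigma$, choose a transition from $p$ to some $p'$ labelled by $c$, and replace the triple by $\langle x,p',q\rangle$.
- For $x\hookrightarrow\varepsilon$, require $p=q$ and delete the triple.

Trimming and naming add no triples. Whenever a variable leaves the system, we require some word to satisfy all its triples, and then delete them.

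The algorithm explores configurations breadth-first. It applies the rules to all equations and discards every system of size greater than a bound $B$. Names are drawn from a fixed pool of $B$ variables. It answers *satisfiable* if it reaches $\top$, and *unsatisfiable* if no new configuration appears.

**Theorem 13.** *Consider systems of size $n\ge2$ with regular constraints whose automata have $r$ states in total. For suitable absolute constants, the algorithm is sound, complete and terminating in each of the following settings:*

1. *without naming, with $B=2^{O(n+r\log(r+1))}$;*
2. *with naming, with $B=O\big(n\,(n+r\log(r+1))^2\big)$, even if all systems with more than four occurrences of a variable are discarded.*

*Proof.* There are finitely many configurations, so the search terminates.

For soundness, go backwards from $\top$. Give each variable that left the system the word that witnessed its triples, and compose with the substitution of the step. This preserves the truth of all equations and triples.

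For completeness, take a model given by Proposition 1 and a derivation that follows it, given by Theorem 6 or Theorem 12. Choose the states in the triples along accepting runs on the values of the model. Then every triple is true in the model that is carried along, and all tests succeed. Each system has at most $B$ variables, so we can rename the derivation into the pool. ∎

The initial set and the step relation are now finite, and hence regular and rational under any encoding of configurations by words. So this search is an instance of the regular model checking loop of Chen et al. In setting (2), a substitution never has to rewrite more than three occurrences, as in their transducers for cubic systems. A configuration also takes polynomial space, so guessing a single path recovers the PSPACE bound.

*Boolean combinations.* Negated equations can be replaced by positive Boolean combinations of equations (Chen et al., 2023, Section 5). Negated regular constraints are removed by complementing the automata. Running the algorithm on each disjunct of a disjunctive normal form then gives a decision procedure.

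*Length constraints.* No such extension exists for length constraints, since satisfiability is then undecidable (Gambhir, 2026).

**Discussion.** The table compares the procedures on general systems of size $n$ without further constraints. The letters S, C and T record proofs of soundness, completeness and termination.

| Procedure | Variables | Occurrences per variable | Size | Proved |
|---|---|---|---|---|
| Chen et al., repeated copying | no bound | $\le4$ | no bound | S |
| Chen et al., growing transducers | $O(n)$ | no bound | no bound | SC |
| Theorem 13(1) | $\le2n$ | $2^{O(n)}$ | $2^{O(n)}$ | SCT |
| Theorem 13(2) | $O(n^3)$ | $\le4$ | $O(n^3)$ | SCT |

A negative answer is justified by the width bounds. The explored set need not be closed under the unrestricted rules, so it need not be an unsat-invariant in the sense of Chen et al. We have not implemented the algorithms.

We leave two questions open. Can the choice of equation be made from the syntax of the system alone? Does polynomial width remain possible if only single variables may be named during the derivation?

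## 6 Related Work

Matiyasevich (1968) showed that the Nielsen transformation decides quadratic equations. Later work on these finite graphs includes Lin and Majumdar (2021) and Yonemoto (2026). Nepeivoda (2021) proves termination of Nielsen-style procedures for some non-quadratic classes. Przybocki and Barrett (2025) give termination criteria for a single equation with a prescribed order of variable boundaries. Eisenhofer et al. (2026) add powers and Parikh images to the rule, without a general termination guarantee. Abdulla et al. (2025) learn heuristics for choosing the equation to split. We know of no earlier singly exponential or polynomial bound on the width of case-split derivations for arbitrary systems.

Makanin (1977) proved that satisfiability is decidable, and Gutiérrez (1998) implemented his method in exponential space. Our pairs of equal intervals in one word resemble the bases of Makanin's generalized equations (see Diekert, 2002). Cutting off the search by the exponent of periodicity is also his idea. His algorithm transforms generalized equations and needs a separate invariant to control their size, whereas Theorem 6 uses only the rules of Section 2.2.

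The closest technique is the $\ell$-factorization of Plandowski (1999, 2004). He cuts a solution at occurrences of the words that surround the original boundaries, and uses periodicity when these occurrences are dense. Lemma 4 adapts that idea. The new ingredient is the schedule, together with Lemma 5, which shows that ordinary case splits pass through all scales without large intermediate systems.

Lemma 8 adapts the argument of Plandowski and Rytter (1998) that every factor of a minimal solution has an occurrence touching a boundary. In the terminology of Kempa and Prezza (2018), it exhibits a small string attractor. Using compression to reach polynomial space goes back to Plandowski (2004). Recompression (Jeż, 2016) achieves it by guessing letters of the solution and replacing pairs and blocks by new constants. It even works in nondeterministic linear space (Jeż, 2022), which is better than the space bound obtained here. In our derivations, by contrast, a substitution is made only when the first symbols of an equation call for it.
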